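\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,microtype}
\usepackage[round,authoryear]{natbib}

\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

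\title{The Minimax Error of Benchmark-Guided Support Vector Machines under Bounded Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Elite-driven support vector machines (SVMs), distillation and reweighted SVMs all train a classifier with a loss shaped by classifiers fitted earlier. We determine how much such guidance can achieve. Suppose that labels come from a hyperplane with margin $\gamma$ and are flipped with an unknown, input-dependent probability of at most $\eta<1/2$. Let $\cR_T$ be the least worst-case error of a deterministic procedure that solves $T$ ridge-penalized convex problems at the population level, where each loss may depend arbitrarily on the earlier scores. We prove that, uniformly in all three parameters,
\[
\logit\cR_T=\min\Bigl\{0,\ \logit\eta+\frac{\log(1/\gamma)}{T}\Bigr\}+O\Bigl(\frac{\log 2T}{T}\Bigr).
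\]
Thus $\cR_T$ is of order $\min\{1,\eta\gamma^{-1/T}\}$, and a single benchmark improves the rate $\eta/\gamma$ of the best unguided convex loss to $\eta/\sqrt\gamma$. As $\gamma\to0$, error $\lambda\in(\eta,1/2)$ takes $(1+o(1))\log(1/\gamma)/(\logit\lambda-\logit\eta)$ fits. Earlier dimension-free bounds placed this number between two and $\widetilde O(1/\gamma)$. The optimum is attained by refitting a slack-anchored SVM on its own margin band, for which we also give a finite-sample bound. A second procedure returns a single hyperplane after $O(\log(1/\gamma))$ fits.
\end{abstract}

\section{Introduction}

Support vector machines \citep{cortes1995} replace the misclassification loss by a convex surrogate. This makes training tractable, but lets a mislabelled observation pull on the fit in proportion to its distance from the boundary. The effect does not vanish as the sample grows. A convex surrogate can be no better than guessing even when the Bayes rule is a hyperplane with a positive margin \citep{long2010,dgt2019}.

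A natural response is to fit more than once. The elite-driven SVM (EDSVM) of \citet{jozani2026} first trains several benchmark SVMs, declares their support vectors to be elite, and then trains a new SVM whose slacks on the elite set are drawn toward an aggregate of the benchmark slacks. Every step is convex, and in their experiments all steps use the same data. Their risk bounds measure the benchmark against the population hinge-risk minimizer and show when guidance preserves the guarantees of one SVM. This leaves a basic question open. Can guidance by other SVMs achieve something that no single SVM can, and if so, how much is each benchmark worth?

We answer both parts under bounded label noise, assuming nothing about the features beyond boundedness and a margin $\gamma$. A single convex fit can inflate the odds of error by a factor of order $1/\gamma$. With $T$ fits the factor becomes $\gamma^{-1/T}$, and no deterministic choice of losses, elite sets or aggregation rules does better.

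\medskip
\noindent\textit{Positioning relative to related work.}
\citet{bendavid2012} showed that, under adversarial noise, a factor of order $1/\gamma$ is the best that one convex loss can guarantee. The closest work to ours is that of \citet{dgt2019}. They proved that one convex fit also fails under bounded noise of level $\eta$, and they reached error $\eta+\eps$ with $\widetilde O(1/(\gamma\eps))$ fits by repeatedly classifying the points outside a band and refitting inside it. We borrow this architecture, which goes back to \citet{blum1998}, and their device of averaging over the width of the band. Their analysis counts the probability removed by each fit, which is only guaranteed to be of order $\gamma\eps$. We use the reject-option loss of \citet{bartlett2008} (see also \citealp{grandvalet2008}) and show that a different quantity, the total true margin left in the band, shrinks geometrically.

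Later dimension-free algorithms return a single hyperplane using polynomially many reweighted losses in $1/\gamma$ \citep{chen2020,chandrasekaran2024,dz2024}. Their steps are cheaper than a full SVM fit, and the last two have a better sample bound than ours. The resource studied here is the number of fits. Hinge-loss minimization in shrinking bands was analysed under the uniform distribution by \citet{awasthi2015}, and self-distillation was shown to reduce the effect of label noise in particular data models by \citet{das2023}. We know of no earlier lower bound for this problem that grows with $1/\gamma$ and allows arbitrary adaptively chosen convex losses. Ours follows the resisting-oracle and zero-chain method of optimization theory \citep{nemirovski1983,carmon2021}. The new difficulty is that each query returns the exact minimizer of a convex problem, rather than a gradient.

\medskip
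\noindent\textit{Contributions.}
\begin{enumerate}[(i)]
\item We determine the minimax error of $T$ guided fits, up to $O(T^{-1}\log 2T)$ on the logit scale (Theorem~\ref{thm:main}). This gives the number of fits needed for a prescribed error, including its leading constant (Corollary~\ref{cor:main}).
\item We give an explicit cascade of slack-anchored SVMs that attains this error (Theorem~\ref{thm:upper}). For fixed accuracy it uses $\widetilde O(\gamma^{-2})$ observations (Theorem~\ref{thm:sample}).
\item We prove the matching lower bound (Theorem~\ref{thm:lower}). It allows the final classifier to be any function of the $T$ fitted scores.
\item We show that $O(\log(1/\gamma))$ fits still suffice when the output must be one hyperplane (Theorem~\ref{thm:proper}). We also show that no number of fits suffices if bounded noise is weakened to Tsybakov noise (Proposition~\ref{prop:tsybakov}).
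\end{enumerate}

Section~\ref{sec:background} fixes the model. Section~\ref{sec:guided} defines guided procedures and states the main theorem, which is proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:further} treats single hyperplanes and weaker noise conditions, and Section~\ref{sec:discussion} discusses what remains open.

\section{Background on Support Vector Machines with Noisy Labels}
\label{sec:background}

Let $\XX$ take values in the unit ball of a separable Hilbert space, which we identify with $\ell^2$, and let $Y\in\{-1,+1\}$. This covers the feature map of any fixed kernel with $K(\xx,\xx)\le1$ and a separable feature space. The error of a classifier $h$ is $R(h)=\PP(h(\XX)\ne Y)$. For a real-valued score $f$ we write $R(f)=R(\sign f)$, with $\sign0=+1$. Logarithms are natural, and $\logit p=\log(p/(1-p))$.

\begin{assumption}[Margin and bounded noise]
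\label{ass:noise}
There is a linear function $f^*(\xx)=\langle\bbeta^*,\xx\rangle$ with $\|\bbeta^*\|\le1/\gamma$ such that, almost surely,
\[
|f^*(\XX)|\ge1
\qquad\text{and}\qquad
\PP\bigl(Yf^*(\XX)<0\mid\XX\bigr)\le\eta .
\]
\end{assumption}

Throughout, $0<\gamma\le1$ and $0<\eta<1/2$, and $\cP(\gamma,\eta)$ is the set of distributions satisfying Assumption~\ref{ass:noise}. The second condition is that of \citet{massart2006}. Since the flip probability may equal $\eta$ everywhere, no method has worst-case error below $\eta$.

For a score $f=\beta_0+\langle\bbeta,\cdot\rangle$, the soft-margin SVM minimizes a ridge penalty $\frac\mu2\|\bbeta\|^2$ plus the average slack, subject to $\xi\ge(1-yf(\xx))_+$. EDSVM charges the slack the cost
\begin{equation}
\label{eq:edsvm}
\omega\,\phi(\xi)+(1-\omega)\,\1\{\text{elite}\}\operatorname{dist}(\xi,\xi^*),
\end{equation}
where $\omega\in[0,1]$ and both $\phi$ and $\operatorname{dist}(\cdot,\xi^*)$ are convex. The elite points are those on or inside the margin of some benchmark. The target $\xi^*$ is a function of the benchmark slacks, such as their minimum, mean or maximum.

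\section{From Benchmark Models to Guided Procedures}
\label{sec:guided}

Minimizing \eqref{eq:edsvm} over the feasible slacks gives a convex function of $f(\xx)$. Its shape depends on the observation only through the label and the benchmark scores. We allow every loss with this property. Given fits $f_1,\dots,f_t$, write $F_t=(f_1,\dots,f_t)$. The \emph{record} after stage $t$ consists of these functions and the joint law of $(Y,F_t(\XX))$.

\begin{definition}[Guided procedure]
\label{def:guided}
At stage $t=1,\dots,T$, a \emph{$T$-fit procedure} chooses a penalty $\mu_t>0$ and a real-valued loss $\ell_t(u;y,\zz)$ that is convex in $u$. It also chooses whether the intercept is free or set to zero. It receives a minimizer $f_t$ of
\begin{equation}
\label{eq:fit}
\frac{\mu_t}2\|\bbeta\|^2+\E\,\ell_t\bigl(\beta_0+\langle\bbeta,\XX\rangle;\,Y,F_{t-1}(\XX)\bigr).
\end{equation}
After stage $T$ it outputs a classifier of the form $G(F_T(\xx))$. Every choice, including that of $G$, is a deterministic function of $(\gamma,\eta,T)$ and the current record.
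\end{definition}

We consider procedures that are well defined, with finite expectations and attained minima, for every distribution on the unit ball under which both labels occur. The optimal $\bbeta$ is unique by strict convexity. Among optimal intercepts we take the one closest to zero.

EDSVM with $L$ benchmarks in a common feature space is an $(L+1)$-fit procedure. The definition also covers class weights, margin-based reweighting and trimming, distillation with hard or soft labels, and stacking. Define
\[
\cR_T=\cR_T(\gamma,\eta)=\inf_{T\text{-fit procedures}}\ \sup_{\PP\in\cP(\gamma,\eta)}R(\text{output}).
\]
As in the earlier results on a single convex loss, exact expectations are used in \eqref{eq:fit}. Thus $\cR_T$ contains no estimation error.

\begin{theorem}[Minimax error of guided procedures]
\label{thm:main}
For all $T\ge1$, $0<\gamma\le1$ and $0<\eta<1/2$,
\[
-\frac{9+7\log T}{T}\ \le\ \logit\cR_T-\min\Bigl\{0,\ \logit\eta+\frac{\log(1/\gamma)}T\Bigr\}\ \le\ \frac{4+\log T}{T}.
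\]
\end{theorem}

\begin{corollary}[Error for a given budget, and budget for a given error]
\label{cor:main}
\leavevmode
\begin{enumerate}[(a)]
\item There are universal constants $c,C>0$ such that
\[
c\min\{1,\eta\gamma^{-1/T}\}\le\cR_T\le C\min\{1,\eta\gamma^{-1/T}\}.
\]
\item For fixed $\eta<\lambda<1/2$ and $\gamma\to0$,
\[
\min\{T:\cR_T\le\lambda\}=\frac{\log(1/\gamma)}{\logit\lambda-\logit\eta}+O\bigl(\log\log(1/\gamma)\bigr).
\]
\end{enumerate}
\end{corollary}

\noindent\textbf{Statistical interpretation.}
Convexity adds $\log(1/\gamma)$ to the log-odds of error, and the best guidance divides this cost by the number of fits. One benchmark already raises the tolerable noise level from order $\gamma$ to order $\sqrt\gamma$. On the other hand, an EDSVM with $L$ benchmarks has worst-case error at least $c\min\{1,\eta\gamma^{-1/(L+1)}\}$, whatever its base loss, distance, weight $\omega$ and aggregation rule.

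\section{An elite cascade and its generalization analysis}
\label{sec:upper}

\subsection{The slack-anchored loss and the cascade}

Fix $\lambda\in[\eta,1/2)$ and define the odds ratio
\begin{equation}
\label{eq:theta}
\theta=\frac{\eta(1-\lambda)}{\lambda(1-\eta)}=\exp(\logit\eta-\logit\lambda)\le1 .
\end{equation}
We use the loss
\[
\varphi_\lambda(z)=\lambda(1-z)_++(1-2\lambda)(-z)_+ .
\]
It has slope $-(1-\lambda)$ for $z<0$, slope $-\lambda$ for $0<z<1$, and slope $0$ for $z>1$. In terms of $\xi=(1-z)_+$, it is an increasing affine function of
\[
\omega\,\xi+(1-\omega)\,|\xi-1|,\qquad\omega=\frac1{2(1-\lambda)}.
\]
This is the elite cost \eqref{eq:edsvm} with absolute deviation and target $\xi^*=1$, the slack of a point on the decision boundary.

All fits in this section have zero intercept and a common penalty $\mu$. We suppress the argument $\XX$ inside expectations. Let $S_1$ be the unit ball. For $t=1,\dots,T-1$, the \emph{elite cascade} does the following.
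\begin{enumerate}[(1)]
\item It computes the minimizer $f_t$ of $\frac\mu2\|\bbeta\|^2+\E[\1_{S_t}\varphi_\lambda(Yf)]$.
\item It picks $\tau_t\in[0,1)$ with $e_t(\tau_t)\le0$, where
\[
e_t(\tau)=\E\bigl[\1_{S_t}\1\{|f_t|>\tau\}\,(\1\{Yf_t<0\}-\lambda)\bigr].
\]
\item It assigns the label $\sign f_t$ on $S_t\cap\{|f_t|>\tau_t\}$ and sets $S_{t+1}=S_t\cap\{|f_t|\le\tau_t\}$.
\end{enumerate}
The last fit $f_T$ minimizes $\frac\mu2\|\bbeta\|^2+\E[\1_{S_T}(1-Yf)_+]$ and is used to classify $S_T$. We show below that $\tau_t$ exists. It can be found from the record, so this is a $T$-fit procedure.

\begin{remark}[The elite set ignores the labels]
The cascade departs from \eqref{eq:edsvm} in two ways. Points outside the elite set $S_t$ get no weight, and membership is decided by $|f_t|$ rather than by $Yf_t$. Selecting by $Yf_t\le1$ would keep the distant flipped labels and discard their correctly labelled neighbours. Selecting by $|f_t|$ preserves the noise bound.
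\end{remark}

\subsection{Contraction of the margin mass}

The \emph{margin mass} of a set $S$ is $M(S)=\E[\1_S|f^*|]$. It is unknown to the procedure and satisfies $\PP(\XX\in S)\le M(S)\le1/\gamma$. The next lemma is stated for an arbitrary distribution so that it also applies to a sample.

\begin{lemma}[Optimality in the direction of the Bayes score]
\label{lem:contraction}
Let $Q$ be any distribution of $(\XX,Y)$ with $\|\XX\|\le1$, and let $f$ minimize $\frac\mu2\|\bbeta\|^2+\E_Q[\1_S\varphi_\lambda(Yf)]$. Then
\begin{align}
\E_Q\bigl[\1_S(\varphi_\lambda(Yf)-\lambda)\bigr]&\le0,\label{eq:zero}\\
\lambda\,\E_Q\bigl[\1_S|f^*|\,\1\{Yf^*>0,\ |f|<1\}\bigr]
&\le(1-\lambda)\,\E_Q\bigl[\1_S|f^*|\,\1\{Yf^*<0\}\bigr]+\frac{\sqrt\mu}{\gamma}.\label{eq:direction}
\end{align}
\end{lemma}

\begin{proof}
Since $\varphi_\lambda\ge0$ and $\varphi_\lambda(0)=\lambda$, comparison with the zero function gives \eqref{eq:zero} and $\mu\|\bbeta\|^2\le2\lambda\le1$.

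The right derivative of the objective along $f+sf^*$ at $s=0$ is nonnegative. We may differentiate under the expectation because the loss is Lipschitz. The penalty contributes $\mu\langle\bbeta,\bbeta^*\rangle\le\sqrt\mu/\gamma$. A point of $S$ with $Yf^*<0$ contributes at most $(1-\lambda)|f^*|$. A point of $S$ with $Yf^*>0$ contributes at most $-\lambda|f^*|$ if $|f|<1$, and at most zero otherwise. This gives \eqref{eq:direction}.
\end{proof}

Take $Q=\PP$ and condition on $\XX$. The event $Yf^*>0$ has conditional probability at least $1-\eta$, so \eqref{eq:direction} yields
\begin{equation}
\label{eq:contract}
M\bigl(S\cap\{|f|<1\}\bigr)\le\theta\,M(S)+\frac{2\sqrt\mu}{\lambda\gamma}.
\end{equation}
The band may keep almost all of the probability. Up to the last term, it keeps at most a fraction $\theta$ of the margin mass.

To choose the threshold, note that $\varphi_\lambda(z)-\lambda=(1-\lambda)(-z)_+-\lambda\min\{z_+,1\}$. For $0\le\kappa<1$ it follows that
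\begin{align}
\int_0^{1-\kappa}\1\{|z|>\tau\}\,(\1\{z<0\}-\lambda)\,d\tau
&=(1-\lambda)\min\{(-z)_+,1-\kappa\}-\lambda\min\{z_+,1-\kappa\}\notag\\
&\le\varphi_\lambda(z)-\lambda+\lambda\kappa.\label{eq:threshold}
\end{align}

\subsection{The population bound}

\begin{theorem}[Error of the elite cascade]
\label{thm:upper}
Let $\PP\in\cP(\gamma,\eta)$, $0<\eps\le1$ and $\mu=\gamma^2\eps^2$. The cascade is well defined, and its output $h$ satisfies
\[
R(h)\le\lambda+\frac{\eta\,\theta^{T-1}}{\gamma}+2T\eps .
\]
Consequently $\cR_T\le\lambda+\eta\theta^{T-1}/\gamma$ for every $\lambda\in[\eta,1/2)$.
\end{theorem}

\begin{proof}
By \eqref{eq:zero} and \eqref{eq:threshold} with $\kappa=0$, we have $\int_0^1e_t(\tau)\,d\tau\le0$ under any distribution. Hence $\tau_t$ exists. The regions classified at different stages are disjoint, and the hinge loss bounds the misclassification loss. Therefore
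\begin{equation}
\label{eq:account}
R(h)\le\lambda\,\PP(\XX\notin S_T)+\sum_{t<T}e_t(\tau_t)+\E\bigl[\1_{S_T}(1-Yf_T)_+\bigr].
\end{equation}
The hinge loss of $f^*$ is zero on a correct label and $1+|f^*|$ on a flipped one. Comparing $f_T$ with $f^*$ gives
\begin{equation}
\label{eq:last}
\E\bigl[\1_{S_T}(1-Yf_T)_+\bigr]\le\eta\,\PP(\XX\in S_T)+\eta M(S_T)+\eps^2/2 .
\end{equation}
Since $\tau_t<1$, inequality \eqref{eq:contract} gives $M(S_{t+1})\le\theta M(S_t)+2\eps/\lambda$. Using $M(S_1)\le1/\gamma$, $\theta\le1$ and $\eta\le\lambda$, we obtain
\begin{equation}
\label{eq:mass}
\eta M(S_T)\le\eta\,\theta^{T-1}/\gamma+2(T-1)\eps .
\end{equation}
Substitute \eqref{eq:last} and \eqref{eq:mass} into \eqref{eq:account}. The last claim follows by letting $\eps\to0$.
\end{proof}

\subsection{A finite-sample bound}

Now give each fit its own block of $n$ independent observations, and replace the expectation in its objective by the block average. The thresholds need not be estimated, because they can be drawn at random.

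\begin{theorem}[Finite-sample error of the elite cascade]
\label{thm:sample}
Let $\PP\in\cP(\gamma,\eta)$ and $n\ge64/\gamma^2$. Put $\eps=(\gamma^2n)^{-1/3}$ and $\mu=\gamma^2\eps^2$, and draw the $\tau_t$ independently and uniformly from $[0,1-2\eps)$. The resulting classifier $\hat h$ satisfies
\[
\E R(\hat h)\le\lambda+\frac{\eta\,\theta^{T-1}}{\gamma}+\frac{8T}{(\gamma^2n)^{1/3}} .
\]
\end{theorem}

\begin{proof}
We use stability under replacement of one observation \citep{bousquet2002}. Condition on the first $t-1$ stages, so that $S_t$ is fixed. Let $f_t^{(i)}$ be the fit obtained when $(\XX_i,Y_i)$ is replaced by an independent copy. The two objectives are $\mu$-strongly convex and differ by a $(2/n)$-Lipschitz function. Hence, on the unit ball,
\[
|f_t-f_t^{(i)}|\le\kappa:=\frac2{\mu n}=2\eps\le\frac12 .
\]
Moreover, $(f_t^{(i)},\XX_i,Y_i)$ has the law of $(f_t,\XX,Y)$, where $(\XX,Y)$ is a fresh observation. Thus the expected population loss of $f_t$ exceeds its expected empirical loss by at most $\kappa$.

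\medskip
\noindent\textbf{Margin mass.}
For $t<T$, apply \eqref{eq:direction} to the empirical distribution of the block, and use
\[
\1\{|f_t(\XX_i)|<1\}\ge\1\{|f_t^{(i)}(\XX_i)|<1-\kappa\}.
\]
Taking expectations gives
\[
\lambda(1-\eta)\,\E M\bigl(S_t\cap\{|f_t|<1-\kappa\}\bigr)\le(1-\lambda)\eta M(S_t)+\eps .
\]
Since $\tau_t<1-\kappa$, iterating shows that \eqref{eq:mass} holds in expectation.

\medskip
\noindent\textbf{Classified regions.}
By \eqref{eq:zero} and stability, $\E[\1_{S_t}(\varphi_\lambda(Yf_t)-\lambda)]\le\kappa$, where the expectation is over the block and a fresh observation. Then \eqref{eq:threshold} gives
\[
\E e_t(\tau_t)\le\frac{(1+\lambda)\kappa}{1-\kappa}\le6\eps .
\]

\noindent\textbf{Last fit.}
Comparing with $f^*$ on the last block and using stability shows that \eqref{eq:last} holds in expectation with $\kappa$ added. The remainders in \eqref{eq:account} now total at most $8(T-1)\eps+2\eps+\eps^2/2\le8T\eps$.
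\end{proof}

\noindent\textbf{Statistical interpretation.}
For $\lambda=\eta+a$ we have $\theta\le e^{-4a}$. Thus $T=O(a^{-1}\log(1/(\gamma a)))$ fits, each on $n=O(T^3/(\gamma^2a^3))$ observations, give expected error at most $\eta+3a$. The output is a decision list of length $T$, and no quantity depends on the dimension.

\section{A lower bound for all guided procedures}
\label{sec:lower}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $T\ge1$ and $\eta\le\lambda<1/2$, let $\theta$ be as in \eqref{eq:theta}, and suppose that
\[
\gamma\le\frac{(1-2\lambda)\,\theta^T}{4032\,T^6}.
\]
For every $T$-fit procedure there is a $\PP\in\cP(\gamma,\eta)$, with $\XX$ supported on at most $2T+2$ points of $\RR^{T+1}$, under which the output has error at least $\lambda$.
\end{theorem}

The distribution has $T$ layers of small probability and a core of two points that carries the rest. We arrange that the $k$th fit uses only the first $k$ coordinates. These coordinates are constant on everything below layer $k$, so $T$ fits never separate the two core points. The construction must do this while letting the margin mass fall by little more than the factor $\theta$ per layer.

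\subsection{Layers and their probabilities}

Put
\[
\chi=\frac\eta{1-\eta},\qquad
\delta=\frac1{6T},\qquad
s=\delta(1-2\lambda),\qquad
\pi=\frac{s}{T(1+\delta\chi)},\qquad
\sigma=1-\lambda-s .
\]
Take abstract points $a_k,b_k$ for $1\le k\le T$, and two further points $c_+,c_-$. Give them the following joint probabilities with the label.
\[
\begin{array}{lcccc}
\toprule
 & a_k & b_k & c_+ & c_-\\
\midrule
Y=+1 & (1-\delta)\pi & \delta\pi & \sigma & 0\\
Y=-1 & 0 & \chi\delta\pi & \chi\sigma & \lambda-\chi\sigma\\
\bottomrule
\end{array}
\]
Since $\lambda/\chi=(1-\lambda)/\theta$, we have
\begin{equation}
\label{eq:core}
s\le\lambda/\chi-\sigma\le1/\theta,
\qquad
\sigma\ge\max\{\lambda,\ (1-\delta)(1-\lambda)\}.
\end{equation}
The entries are therefore nonnegative, and they sum to one. The true class will be negative at $c_-$ and positive elsewhere. The flip probability is then $\eta$ at $b_k$ and $c_+$, and zero at the other points.

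Let $L_k=\{a_k,b_k\}$, $D_{T+1}=\{c_+,c_-\}$ and $D_k=L_k\cup D_{k+1}$. For a function $g$ on the points and a set $A$ of points, define the pair
\[
\nu(g;A)=\Bigl(\E[g\1_A\1\{Y=+1\}],\ \chi^{-1}\E[g\1_A\1\{Y=-1\}]\Bigr).
\]
Then $\nu(1;L_k)=\pi\,(1,\delta)$. Write $\nu(1;D_k)=p_k\,(1,r_k)$. We have
\begin{equation}
\label{eq:r}
p_k\ge\sigma,\qquad 1\le r_k\le\frac1{(1-\delta)\theta}.
\end{equation}
Indeed, $D_k$ has negative mass at least $\lambda$ and positive mass at most $1-\lambda$, so $r_k\ge1/\theta$. Also $r_k$ is a weighted mean of $\delta$ and $r_{T+1}=\lambda/(\chi\sigma)$, which gives the upper bound by \eqref{eq:core}.

\subsection{A family of feature maps}

Set $d=\theta^{T-1}/(24T^2)$ and $d_k=(T+2-k)d$. The features depend on numbers $m_1=1,m_2,\dots,m_{T+1}$. Given $m_k$ with $k\le T$, define $\alpha_k$ and $\zeta_k$ by
\begin{equation}
\label{eq:split}
\alpha_k\,(1,\delta)+\zeta_k\,(1,r_{k+1})=(m_k,\ m_k-d_k).
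\end{equation}
Explicitly,
\[
\alpha_k=\frac{(r_{k+1}-1)m_k+d_k}{r_{k+1}-\delta},
\qquad
\zeta_k=\frac{(1-\delta)m_k-d_k}{r_{k+1}-\delta}.
\]
Call the sequence \emph{admissible} if, for every $k\le T$,
\begin{equation}
\label{eq:interval}
m_{k+1}\in I_k:=[\,\zeta_k,\ r_{k+1}\zeta_k+d_{k+1}\,].
\end{equation}
By \eqref{eq:split}, the right endpoint of $I_k$ equals $m_k-d-\delta\alpha_k$.

The unnormalized Bayes score $g$ is given by
\[
g(a_k)=\frac{d}{(1-\delta)\pi},\qquad
g(b_k)=\frac{m_k-m_{k+1}-d}{\delta\pi},\qquad
g(c_+)=\frac{m_{T+1}}\sigma,\qquad
g(c_-)=\frac{-d}{\lambda/\chi-\sigma}.
\]
Thus $\nu(g;L_k)=(m_k-m_{k+1},\,m_k-m_{k+1}-d)$ and $\nu(g;D_{T+1})=(m_{T+1},\,m_{T+1}-d)$. Define successive approximations to $g$ by $g_0=0$, $g_{T+1}=g$ and
\[
g_k=\begin{cases}
g&\text{outside }D_k,\\
\alpha_k/\pi&\text{on }L_k,\\
\zeta_k/p_{k+1}&\text{on }D_{k+1},
\end{cases}
\qquad1\le k\le T .
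\]
With $B=1/(\delta\pi)$, the features are
\[
X_k=\frac{h_k}{2B\sqrt{T+1}},\qquad h_k=g_k-g_{k-1},\qquad1\le k\le T+1 .
\]
Note that $X_1,\dots,X_k$ depend only on $m_1,\dots,m_k$. For $k\le T$ they are constant on $L_k$ and constant on $D_{k+1}$.

By \eqref{eq:split}, $\nu(g_k;D_k)=(m_k,m_k-d_k)$ for $k\le T$, and the same holds for $k=T+1$. Subtracting gives, for $1\le k\le T$,
\begin{gather}
h_{k+1}=0\ \text{ outside }D_k,\qquad\nu(h_{k+1};D_k)=(0,0),\label{eq:balance}\\
\nu(h_{k+1};D_{k+1})=\bigl(m_{k+1}-\zeta_k,\ \ m_{k+1}-d_{k+1}-r_{k+1}\zeta_k\bigr).\label{eq:transfer}
\end{gather}

\begin{lemma}[Admissible sequences give valid distributions]
\label{lem:valid}
Whenever $m_1,\dots,m_k$ satisfy the preceding constraints in \eqref{eq:interval}, the interval $I_k$ is nonempty. Under the hypothesis of Theorem~\ref{thm:lower}, every admissible sequence gives a distribution in $\cP(\gamma,\eta)$.
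\end{lemma}

\begin{proof}
We show by induction that $((1-3\delta)\theta)^{k-1}\le m_k\le1$. Suppose this holds for some $k\le T$. Since $(1-3\delta)^T\ge1/2$, we have $m_k\ge\theta^{T-1}/2$, and so $d_k\le2Td\le\delta m_k$. By \eqref{eq:r},
\[
\zeta_k\ge\frac{(1-2\delta)m_k}{r_{k+1}}\ge(1-3\delta)\theta\,m_k>0,
\qquad
\alpha_k\ge\frac{(r_{k+1}-1)d_k+d_k}{r_{k+1}}\ge d .
\]
Hence $I_k$ is nonempty and lies in $[(1-3\delta)\theta m_k,\,m_k]$. This completes the induction.

Next we bound the score away from zero. We have $g(a_k)\ge d$, $g(b_k)\ge\alpha_k/\pi\ge d$ and $g(c_+)\ge\theta^T/2$, while $g(c_-)\le-\theta d$ by \eqref{eq:core}. Thus $g$ has the required signs and $|g|\ge\theta d$.

Each value of each $g_k$ is a ratio whose numerator has absolute value at most one and whose denominator is at least $\delta\pi$. So $|g_k|\le B$ and $\|\XX\|\le1$. Since $g=\sum_kh_k$, the score $f^*=g/(\theta d)$ is linear in $\XX$. Finally $B\le42T^3/(1-2\lambda)$, which gives
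\[
\|\bbeta^*\|=\frac{2B(T+1)}{\theta d}\le\frac{4032\,T^6}{(1-2\lambda)\theta^T}\le\frac1\gamma .\qedhere
\]
\end{proof}

\subsection{Each fit reveals at most one coordinate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\PP_k$ be the law obtained by setting all coordinates after the $k$th to zero. It depends only on $m_1,\dots,m_k$, and $\PP_{T+1}=\PP$. We choose $m_{k+1}\in I_k$ for $k=1,\dots,T$ in turn so that the following holds for every admissible continuation:
\begin{quote}
The $k$th fit is the same function $f_k$ under $\PP_k,\dots,\PP_{T+1}$, and it involves only the first $k$ coordinates and the intercept.
\end{quote}
Suppose this has been arranged for the earlier stages. The record after stage $k-1$ is then the same under $\PP_k,\dots,\PP_{T+1}$. So are the choices of $\mu_k$, $\ell_k$ and the treatment of the intercept. Let $f_k$ be the fit under $\PP_k$, with weight vector $\bbeta$. The penalty forces $\beta_j=0$ for $j>k$.

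\medskip
\noindent\textbf{Step 1: multipliers.}
Partition the points into the cells $L_k$, $D_{k+1}$ and the singletons outside $D_k$. The first $k$ coordinates are constant on each cell. The expected loss under $\PP_k$ is therefore $\sum_C\Phi_C(f(C))$, where
\[
\Phi_C(u)=\sum_{y}\PP(C,\,Y=y)\,\ell_k\bigl(u;y,F_{k-1}(C)\bigr)
\]
is finite and convex. The optimality condition selects one subgradient of each $\Phi_C$ at $f_k(C)$. Write it as $1-w_C$ times the left derivative plus $w_C$ times the right derivative, with $w_C\in[0,1]$. Let $\psi(C,y)$ be the same combination of the one-sided derivatives of $\ell_k(\cdot\,;y,F_{k-1}(C))$. Then $\psi$ is a subgradient of the loss at every labelled point, and
\begin{equation}
\label{eq:kkt}
\mu_k\beta_j+\E[\psi X_j]=0\quad(1\le j\le k),
\qquad
\E\psi=0\ \text{ if the intercept is free}.
\end{equation}
The function $\psi$ is determined before $m_{k+1}$ is chosen.

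\medskip
\noindent\textbf{Step 2: convexity aligns the two labels.}
Put $\Delta_y=\psi(D_{k+1},y)-\psi(L_k,y)$. The earlier scores are constant on $D_k$, so for each label both terms are subgradients of the same convex function. If $f_k(D_{k+1})>f_k(L_k)$, then $\Delta_+$ and $\Delta_-$ are both nonnegative. If the inequality is reversed, both are nonpositive. If the two scores are equal, both are nonnegative multiples of $w_{D_{k+1}}-w_{L_k}$. In all cases $\Delta_+\Delta_-\ge0$.

\medskip
\noindent\textbf{Step 3: the choice of $m_{k+1}$.}
By \eqref{eq:balance} and \eqref{eq:transfer},
\[
\E[\psi h_{k+1}]=\Delta_+\,(m_{k+1}-\zeta_k)+\chi\,\Delta_-\,(m_{k+1}-d_{k+1}-r_{k+1}\zeta_k).
\]
This is affine in $m_{k+1}$. It equals $-\chi\Delta_-|I_k|$ at the left endpoint of $I_k$ and $\Delta_+|I_k|$ at the right endpoint. By Step~2 it has a zero in $I_k$, which we take as $m_{k+1}$.

\medskip
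\noindent\textbf{Step 4: the later coordinates.}
For $j\ge k+2$, the function $h_j$ vanishes outside $D_{j-1}\subseteq D_{k+1}$, where $\psi$ depends only on the label. Hence $\E[\psi h_j]=0$ by \eqref{eq:balance}, whatever the continuation. Thus \eqref{eq:kkt} extends to every coordinate, and by convexity $f_k$ is optimal under each of $\PP_k,\dots,\PP_{T+1}$. The optimal weight vector is unique. For that vector the objective is the same function of the intercept under all these laws, so the same intercept is selected. This completes the induction.

\medskip
All of $f_1,\dots,f_T$ are constant on $D_{T+1}$. The output therefore gives $c_+$ and $c_-$ the same label, and its error is at least $\min\{\lambda,\sigma\}=\lambda$. By Lemma~\ref{lem:valid}, $\PP\in\cP(\gamma,\eta)$.
\end{proof}

\begin{remark}[Training sets]
For rational $\eta$ and $\lambda$, all the probabilities above are rational. The hard distribution is then the empirical distribution of a finite training set, and Theorem~\ref{thm:lower} bounds from below the training error of the procedure run on that set.
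\end{remark}

\subsection{Matching the two bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $v=\min\{0,\logit\eta+T^{-1}\log(1/\gamma)\}$. We always have $\eta\le\cR_T\le1/2$, where the upper bound comes from predicting the more frequent label.

For the upper bound, define $\lambda$ by $\logit\lambda=v+(\log T)/T$. We may assume $\lambda<1/2$. Then $v<0$, $\lambda\ge\eta$ and $\theta^T=\gamma/T$. Theorem~\ref{thm:upper} gives
\[
\cR_T\le\lambda+\frac{\eta}{T\theta}\le\lambda\Bigl(1+\frac2T\Bigr).
\]
On $(0,1/2]$, the derivative of $\logit p$ with respect to $\log p$ is at most $2$. Hence $\logit\cR_T\le\logit\lambda+4/T$.

For the lower bound, define $\lambda$ by $\logit\lambda=v-(9+7\log T)/T$. We may assume $\lambda>\eta$. Then $\theta^T\ge e^9T^7\gamma$ and
\[
1-2\lambda=\tanh\bigl(-\tfrac12\logit\lambda\bigr)\ge\tanh(1/T)\ge\frac1{2T}.
\]
Since $e^9>8064$, Theorem~\ref{thm:lower} applies and gives $\cR_T\ge\lambda$.
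\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The remainders in Theorem~\ref{thm:main} are at most $9$ in absolute value, and $p\le p/(1-p)\le2p$ for $p\le1/2$. This gives (a).

For (b), put $\Delta=\logit\lambda-\logit\eta$. If $\Delta T\ge\log(1/\gamma)+4+\log T$, then $\cR_T\le\lambda$. If $\Delta T<\log(1/\gamma)-9-7\log T$ and $T$ is large enough that $(9+7\log T)/T<-\logit\lambda$, then $\cR_T>\lambda$. The claim follows because $\cR_T$ is nonincreasing in $T$.
\end{proof}

As an illustration, take $\eta=0.01$ and $\gamma=10^{-6}$. Theorem~\ref{thm:lower} shows that every single convex fit has worst-case error at least $0.35$. Theorem~\ref{thm:upper} with $\lambda=0.1$, so that $\theta=1/11$, shows that eight guided fits bring it below $0.101$.

\section{Single hyperplanes and weaker noise conditions}
\label{sec:further}

\subsection{Guidance that ends in one hyperplane}

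The cascade predicts with all of its fits, whereas EDSVM predicts with one. We now show that this restriction changes the required number of fits by at most a factor depending on the target accuracy and the noise level. The construction combines the inverse-margin weights of \citet{chandrasekaran2024} and \citet{dz2024} with a barrier regularizer of the kind used in online learning \citep{abernethy2008}. The additional step is to rescale each point according to how often it has been close to the benchmark boundaries.

Fix $0<\eps\le1/2-\eta$, and put $\lambda=\eta+\eps$, $\mu=1/(2T)$ and $\Psi(u)=|u|-\log(1+|u|)$. Start from $\rho_1=1$ and $A_1=0$. At stage $t$, let $f_t$ minimize
\[
J_t(f)=\frac\mu2\|\bbeta\|^2+\E\bigl[\Psi(\rho_tf)-A_tf\bigr]
\]
with zero intercept. Then set, pointwise,
\begin{gather*}
q_t=\frac1{1+\rho_t|f_t|},\qquad
b_t=\frac\eps2\bigl(Y-(1-2\lambda)\sign f_t\bigr),\\
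A_{t+1}=A_t+b_tq_t\rho_t,\qquad
\rho_{t+1}=\rho_t\Bigl(1+\frac{\eps^2q_t}2\Bigr).
\end{gather*}
These are guided fits in the sense of Definition~\ref{def:guided}, and $\rho_t$ and $q_t$ do not depend on the label. The record determines each $R(f_t)$, so the procedure can return the best fit.

\begin{theorem}[A single hyperplane from logarithmically many fits]
\label{thm:proper}
For every $\PP\in\cP(\gamma,\eta)$,
\[
\min_{t\le T}R(f_t)\le\eta+3\eps+\frac{4\log(3/\gamma)}{\eps^2T}.
\]
In particular, $\lceil4\eps^{-3}\log(3/\gamma)\rceil$ fits produce a hyperplane with error at most $\eta+4\eps$.
\end{theorem}

\begin{proof}
We also use $f_{T+1}$, for the analysis only. Write $D(v,u)=\Psi(v)-\Psi(u)-\Psi'(u)(v-u)\ge0$. We first show that
\begin{equation}
\label{eq:bregman}
D(v,u)\ge\frac{b\,(v-u)}{1+|u|}-2b^2\qquad\text{for }|b|\le\tfrac12 .
\end{equation}
The conjugate of $\Psi$ is $\Psi^*(p)=-|p|-\log(1-|p|)$ on $(-1,1)$, with second derivative $(1-|p|)^{-2}$. Take $p=\Psi'(u)$, so that $1-|p|=1/(1+|u|)$, and put $c=b(1-|p|)$. Between $p$ and $p+c$ the second derivative is at most $4(1-|p|)^{-2}$. Taylor's theorem gives $\Psi^*(p+c)\le\Psi^*(p)+cu+2b^2$. Now \eqref{eq:bregman} follows from $\Psi(v)\ge(p+c)v-\Psi^*(p+c)$ and $\Psi^*(p)=pu-\Psi(u)$.

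\medskip
\noindent\textbf{Bounding the average error.}
Let $V_t=-J_t(f_t)$. Then $V_1=0$, and $V_t\ge0$ because $J_t(0)=0$. Since the gradient of $J_t$ vanishes at $f_t$,
\begin{equation}
\label{eq:expand}
J_t(f)=-V_t+\frac\mu2\|\bbeta-\bbeta_t\|^2+\E D(\rho_tf,\rho_tf_t).
\end{equation}
Since $\rho_{t+1}\ge\rho_t$, we have $J_{t+1}(f)\ge J_t(f)-\E[b_tq_t\rho_tf]$. Using $|b_t|\le\eps\le1/2$ with \eqref{eq:bregman} and \eqref{eq:expand}, we get
\begin{equation}
\label{eq:step}
V_{t+1}\le V_t+\E[b_tq_t\rho_tf_t]+2\eps^2 .
\end{equation}
Let $N_t=\1\{\sign f_t\ne Y\}$. Then
\[
b_tq_t\rho_tf_t=\eps(\lambda-N_t)(1-q_t)\le\eps(\lambda-N_t+q_t).
\]
Summing \eqref{eq:step} and using $V_{T+1}\ge0$ gives
\begin{equation}
\label{eq:average}
\frac1T\sum_{t\le T}R(f_t)\le\lambda+2\eps+\frac1T\sum_{t\le T}\E q_t .
\end{equation}

\noindent\textbf{Bounding the time spent near the boundary.}
Each increment in \eqref{eq:step} is at most $\eps+2\eps^2\le1$, so $V_{T+1}\le T$. Taking $f=0$ in \eqref{eq:expand} gives $\mu\|\bbeta_{T+1}\|^2\le2T$, that is, $\mu\|\bbeta_{T+1}\|\le1$. The derivative of $J_{T+1}$ at $f_{T+1}$ in the direction $f^*$ vanishes, and $|\Psi'|\le1$. Hence
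\[
\E[A_{T+1}f^*]\le\frac1\gamma+\E[\rho_{T+1}|f^*|].
\]
On the other hand, Assumption~\ref{ass:noise} gives $\E[b_tf^*\mid\XX]\ge\eps^2|f^*|$. Therefore
\[
\E[A_{T+1}f^*]\ge\E\Bigl[|f^*|\sum_{t\le T}\eps^2q_t\rho_t\Bigr]=2\,\E\bigl[(\rho_{T+1}-1)|f^*|\bigr].
\]
Since $1\le|f^*|\le1/\gamma$, these two bounds imply $\E\rho_{T+1}\le3/\gamma$. By $\log(1+x)\ge x/2$ on $[0,1]$ and Jensen's inequality,
\[
\frac{\eps^2}4\sum_{t\le T}\E q_t\le\E\log\rho_{T+1}\le\log\frac3\gamma .
\]
Substituting into \eqref{eq:average} completes the proof.
\end{proof}

\subsection{Guidance under Tsybakov noise}

The fast rates of \citet{jozani2026} use the condition of \citet{tsybakov2004}, together with the assumption that the model contains a global minimizer of the hinge risk. Bounded noise is the limit of Tsybakov's condition as its exponent tends to infinity. If only the Bayes \emph{rule} is assumed to be linear, no finite exponent is enough.

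\begin{proposition}[No number of fits suffices under Tsybakov noise]
\label{prop:tsybakov}
Let $q\ge1$ and $0<t\le1/4$. There is a distribution with the following properties. Its Bayes rule is linear with margin at least $t^{q+1}/4$, its Bayes error is at most $t^q/2$, and $\PP(|\E[Y\mid\XX]|\le r)\le r^q$ for all $r>0$. Yet every guided procedure, with any number of fits, has error at least $1/2-t$.
\end{proposition}

\begin{proof}
Take a point $b$ of mass $p=t^q$ with $\E[Y\mid b]=t$. Add noiseless points $c_\pm$ with labels $\pm1$ and masses $P_\pm=(1\pm2t)/2-p(1\pm t)/2>0$. The noise condition and the bound on the Bayes error hold, and $\PP(Y=\pm1)=1/2\pm t$. Define $g(c_\pm)=\pm1$ and
\[
g(b)=B:=\frac{P_+(1-2t)+P_-(1+2t)}{pt}=\frac{1-4t^2-p(1-2t^2)}{pt}\in\Bigl[1,\frac1{pt}\Bigr].
\]
This value of $B$ makes $\E[g\mid Y=+1]$ and $\E[g\mid Y=-1]$ equal. Call their common value $\bar g$, and let $\XX=2^{-1/2}\bigl(1,(g-\bar g)/(2B)\bigr)$. Then $\|\XX\|\le1$, and $g$ is linear in $\XX$ with norm at most $\sqrt{10}\,B\le4t^{-(q+1)}$. This gives the margin.

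Suppose that all earlier scores are constant. The next loss then depends only on the score and the label. Since $\E[X_2\mid Y]=0$, Jensen's inequality shows that replacing $\beta_2$ by zero does not increase the expected loss. The penalty therefore forces $\beta_2=0$, and the new score is constant too. By induction the output is constant, so its error is at least $1/2-t$.
\end{proof}

The same argument applies to adversarial noise on a fraction $\gamma/(1+\gamma)$ of the points, using the one-dimensional example of \citet{bendavid2012}. Let $Y$ be uniform, and let $X=-Y$ on that fraction and $X=\gamma Y$ elsewhere. Then $\E[X\mid Y]=0$, and every guided fit is constant. Table~\ref{tab:summary} collects the results for bounded noise.

\begin{table}[ht]
\centering
\small
\caption{Dimension-free bounds on the number of convex fits or reweighted steps needed for a fixed error $\lambda\in(\eta,1/2)$, as $\gamma\to0$.}
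\label{tab:summary}
\begin{tabular}{lll}
\toprule
Result & Output & Number\\
\midrule
\citet{dgt2019}, lower bound & one hyperplane & more than one\\
\citet{dgt2019}, upper bound & decision list & $\widetilde O(\gamma^{-1})$\\
\citet{chandrasekaran2024} & one hyperplane & $\widetilde O(\gamma^{-2})$\\
\citet{dz2024} & one hyperplane & $\widetilde O(\gamma^{-2})$\\
\midrule
Corollary~\ref{cor:main} & any function of the scores & $\dfrac{(1+o(1))\log(1/\gamma)}{\logit\lambda-\logit\eta}$\\[8pt]
Theorems~\ref{thm:lower} and~\ref{thm:proper} & one hyperplane & $\Theta(\log(1/\gamma))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and future work}
\label{sec:discussion}

Benchmarks that carry no outside information can give a convex classifier a guarantee that no unguided convex loss provides. Under bounded noise the gain has a simple form. A fit can shrink the margin mass of the elite set by the odds ratio between the noise level and the target error, and in the worst case no fit can do substantially more. The upper bound uses an absolute slack deviation and an elite set chosen without the labels. We do not claim that the quadratic C-EDSVM and LS-EDSVM models of \citet{jozani2026} attain it.

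The lower bound concerns deterministic procedures, exact fits and one fixed feature space. It rests on an exact cancellation, and extending it to randomized losses or to benchmarks with different kernels would need a different construction. Theorem~\ref{thm:proper} is a population result, and it leaves open whether one hyperplane can be obtained with the leading constant of Corollary~\ref{cor:main}. Finally, our procedures fit their benchmarks one after another. It remains to be determined how many are needed when, as in the original EDSVM, they are fitted independently and combined in a single guided step.

\end{document}
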